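\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\dH}{\mathsf d_{\mathsf H}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global and Local Minimax Rates for Polytopal Supports\\ under the Hausdorff Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a full-dimensional polytope in the unit ball of $\R^d$, $d\ge2$, from $n$ uniform random points, when an upper bound on its number of vertices is known. The convex hull of the sample converges at the rate $n^{-1/d}$ under the Hausdorff metric. We prove that the minimax rate over polytopes with at most $d+k$ vertices, $1\le k\le d$, is exactly $n^{-1/k}$. We also find the minimax rate in a small neighborhood of every polytope. It is determined by the number of spare vertices and by the affine dependencies among the vertices of a facet. With one spare vertex, it is $n^{-1/2}$ near a cross-polytope and $n^{-1/(d-\lceil\log_2(d-1)\rceil)}$ near a cube. Finally, we prove a sharp, dimension-free inequality for the volume gained by adding a point to a polytope with $d+k$ vertices. It implies that, for fixed $\varepsilon<1/2$, an error of $\varepsilon$ times the diameter can be achieved with a sample size polynomial in $d$ if and only if $k=O(\ln d)$.
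\end{abstract}

\section{Introduction}

The standard estimator of a convex body from $n$ independent uniform points is their convex hull $\hat K_n$. Its Hausdorff error was studied by Korostelev and Tsybakov \cite{KT} and by D\"umbgen and Walther \cite{DW}; see \cite{BHB} for limit laws in the plane. Brunel \cite{Brunel} proved uniform deviation inequalities for this error, together with a minimax lower bound of order $n^{-1/d}$ over all convex bodies in the unit ball. For polytopes with at most $p$ vertices that satisfy a standardness condition, he showed that $\hat K_n$ converges at the rate $n^{-1/d}$. In \cite[Section 5]{Brunel}, this rate is described as tight, and polytopes are identified as the hardest supports under the Hausdorff metric.

The rate is indeed tight for $\hat K_n$, at every polytope. However, the minimax lower bound comes from cutting off a corner, which creates at least $d$ new vertices, and the class may not leave room for them. Under the Nikodym metric (the volume of the symmetric difference), a bound on the number of vertices is known to help: the smallest polytope with at most $p$ vertices containing the sample has risk $O((\ln n)/n)$ \cite{Brunel16}. For simplices, there are even polynomial time algorithms \cite{AGR}. The classical comparison of the two metrics \cite{Groemer} costs a power $1/d$, so it turns the Nikodym bound into no improvement on $\hat K_n$.

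The closest earlier results that we know of are due to Nguyen \cite{Nguyen}, who studied admixture models. His Lemma 2 is the comparison with exponent $d$. His Lemma 3 gives the exponent $1$ when one polytope is held fixed and the other has equally many, or well separated, vertices. His Theorem 3 gives a lower bound of order $n^{-1/\min(\lfloor p/2\rfloor,d)}$ in a model that allows lower dimensional supports, by truncating a vertex of a simplex of suitable dimension.

In this article, we determine the optimal exponent for full-dimensional supports, for every $p$, both globally and near every polytope. All the integers between $1$ and $d$ occur, and $\hat K_n$ is globally rate-optimal if and only if $p\ge 2d$. The local result resembles the theorem of Heinrich and Kahn \cite{HK} on finite mixtures, where the rate deteriorates with the number of spare components. For polytopes, this number does not determine the rate: a single spare vertex can raise the exponent from $1$ to nearly $d$, even though no two vertices come close to each other.

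\section{Notation, outline and contributions}

Throughout, $d\ge2$ and polytopes are convex with nonempty interior. For $p\ge d+1$, let $\cP_p$ be the class of polytopes in $\R^d$ with at most $p$ vertices, and let $\cP_p^{(1)}$ consist of those contained in the unit Euclidean ball $B_d(0,1)$. We write $\Vol_j$ for the $j$-dimensional volume, with $\Vol=\Vol_d$ and $\Vol_0=1$ on singletons. The volume of $B_j(0,1)$ is $\kappa_j$, and $\rho$ is the Euclidean distance.

A convex body $K$ has support function $h_K(u)=\max_{x\in K}\ip ux$ and width $w_K(u)=h_K(u)+h_K(-u)$. The Hausdorff distance $\dH(K,K')$ between two convex bodies equals $\max_{\Sp}|h_K-h_{K'}|$. For $P_0\in\cP_p$, we set
\[
\cU_p(P_0,\delta)=\{P\in\cP_p:\dH(P,P_0)\le\delta\}.
\]
Under $\PP_P$, with expectation $\E_P$, the points $X_1,\dots,X_n$ are i.i.d.\ and uniform in $P$. An estimator is a measurable function of the sample whose values are nonempty compact sets. It may depend on $p$, and we make no claim about its computational cost. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

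In Section \ref{Sec:Upper}, we attach an exponent $\alpha(P_0,p)$ to each polytope and construct one estimator that achieves the rate $n^{-1/\alpha(P_0,p)}$ near every $P_0$ interior to the unit ball. In Section \ref{Sec:Lower}, we build pairs of polytopes which show that none of these rates can be improved, and we deduce the global minimax rate. The constants in these two sections depend on $d$. Section \ref{Sec:Ineq} contains the sharp volume inequality, and Section \ref{Sec:High} applies it to the sample complexity in high dimension.

\section{Estimation of polytopes with a bounded number of vertices}\label{Sec:Upper}

\subsection{The local exponent and some special cases}

\begin{definition}\label{Def}
Let $P_0\in\cP_p$ have $m$ vertices, and let $s=p-m$ be the number of spare vertices. If $1\le s\le d-1$, set
\[
\alpha(P_0,p)=d-\min\big\{\dim\aff(V): V\text{ is a set of $d-s$ vertices of one facet of }P_0\big\},
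\]
where all facets are allowed. Set $\alpha(P_0,p)=1$ if $s=0$, and $\alpha(P_0,p)=d$ if $s\ge d$.
\end{definition}

A set $V$ as above has affine dimension at most $d-s-1$, and adding the other $p-d$ vertices of $P_0$ raises this dimension to $d$. The cases $s=0$ and $s\ge d$ being clear, we always have
\begin{equation}\label{Range}
\min(s+1,d)\le\alpha(P_0,p)\le\min(p-d,d).
\end{equation}

\paragraph{Simplicial polytopes} The vertices of a facet are affinely independent, so $\alpha(P_0,p)=\min(s+1,d)$. This covers the cross-polytope. For a simplex, the two bounds in \eqref{Range} coincide.

\paragraph{Cubes} A $j$-dimensional flat projects injectively onto some $j$ coordinates. Hence it contains at most $2^j$ vertices of a cube, a number which is attained by the $j$-faces. Thus $\alpha(P_0,p)=d-\lceil\log_2(d-s)\rceil$ for $1\le s\le d-1$.

\subsection{A deviation inequality}

Our estimator follows the principle of selection by pairwise tests, due to Le Cam and Birg\'e (see \cite{Birge}). Let $n\ge d+1$, so that $\hat K_n$ almost surely has nonempty interior. Call $Q\in\cP_p$ a \emph{candidate} if it contains $\hat K_n$. For candidates $Q$ and $Q'$, define
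\begin{align*}
E(Q,Q')&=\max_{u\in\Sp}\frac{h_Q(u)-h_{Q'}(u)}{w_{\hat K_n}(u)},\\
R_n(Q)&=\sup\big\{E(Q,Q'):Q'\text{ is a candidate and }E(Q',Q)\le E(Q,Q')\big\}.
\end{align*}
Note that $0\le R_n(Q)<\infty$. Let $\tilde P_n$ minimize $R_n$, up to $1/n$, among the candidates contained in $B_d(0,1)$. If this is undefined, let $\tilde P_n$ be a fixed element of $\cP_p^{(1)}$. All these conditions are semialgebraic in the sample and the vertices, so $\tilde P_n$ can be chosen semialgebraically, hence measurably.

Suppose that the support is $P\in\cP_p^{(1)}$. Then $P$ is a candidate and $w_{\hat K_n}\le2$. The larger of $E(P,\tilde P_n)$ and $E(\tilde P_n,P)$ is at most $\max(R_n(P),R_n(\tilde P_n))$. Therefore,
\begin{equation}\label{Oracle}
\dH(\tilde P_n,P)\le 2R_n(P)+2/n.
\end{equation}

\begin{theorem}\label{Thm:Upper}
Let $p\ge d+1$ and $k=\min(p-d,d)$.
\begin{enumerate}
\item[(i)] Let $P_0\in\cP_p$ lie in the interior of $B_d(0,1)$, and let $\alpha=\alpha(P_0,p)$. There are $\delta_0,c,C>0$, depending only on $P_0$ and $p$, such that for all $n\ge1$ and $x\ge0$,
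\[
\sup_{P\in\cU_p(P_0,\delta_0)}\PP_P\big[n^{1/\alpha}\dH(\tilde P_n,P)\ge x\big]\le Ce^{-cx^\alpha}.
\]
\item[(ii)] There are $c,C>0$, depending only on $d$ and $p$, such that for all $n\ge1$ and $x\ge0$,
\[
\sup_{P\in\cP_p^{(1)}}\PP_P\big[n^{1/k}\dH(\tilde P_n,P)\ge x\big]\le Ce^{-cx^k}.
\]
\end{enumerate}
\end{theorem}

No standardness condition is needed in (ii). The proof rests on two geometric lemmas. For these, fix any $P_0\in\cP_p$, with vertices $v_1,\dots,v_m$, and a number $L\ge1$. Write $s=p-m$, $\alpha=\alpha(P_0,p)$ and $\cU(\delta)=\cU_p(P_0,\delta)$. The positive constants $c,C$ depend only on $P_0,p,L$ and may change from line to line. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over $\cU(\delta)$.

For each $i$, fix a unit vector $u_i$ interior to the normal cone of $P_0$ at $v_i$. Then $\ip{u_i}{v_i-y}\ge c\|v_i-y\|$ for $y\in P_0$. It follows that
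\begin{equation}\label{Exposed}
\|y-v_i\|\le C\big(\delta+h_P(u_i)-\ip{u_i}y\big)\qquad\text{for all }P\in\cU(\delta),\ y\in P.
\end{equation}
Given $P,Q\in\cU(\delta)$, let $p_i$ and $q_i$ be vertices of $P$ and $Q$ that maximize $\ip{u_i}\cdot$. By \eqref{Exposed}, both are within $C\delta$ of $v_i$. For $t>0$, we say that $Q$ is \emph{$t$-deficient} for $P$ if
\[
\max_{\Sp}(h_P-h_Q)=t\qquad\text{and}\qquad\dH(P,Q)\le Lt.
\]

\begin{lemma}\label{Lem:Facet}
Let $\delta$ be small enough, let $P,Q\in\cU(\delta)$, and let $Q$ be $t$-deficient for $P$. Then $Q$ has a facet $F$, with outer unit normal $u$, such that:
\begin{enumerate}
\item[(a)] $h_P(u)-h_Q(u)\ge ct$;
\item[(b)] if $\alpha<d$, then $F\supseteq\{q_i:i\in I\}$ for a set $I$ of $d-\alpha+1$ indices such that the points $v_i$, $i\in I$, are affinely independent.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $s\ge1$.} After a translation, $B_d(0,r)\subseteq Q\subseteq B_d(0,r')$, with $r,r'$ depending only on $P_0$. Let $t'>0$ be the largest value of $h_P-h_Q$ at a facet normal of $Q$. Then $P\subseteq(1+t'/r)Q$, so $t\le t'r'/r$. Hence some facet satisfies (a).

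We show that every facet $F$ satisfies (b). If $\alpha<d$, then $s<d$. The facet has at least $d$ vertices, and $Q$ has at most $s$ vertices other than $q_1,\dots,q_m$. So $F$ contains $d-s$ of the $q_i$. The corresponding $v_i$ lie in a common facet of $P_0$. Otherwise their centroid would be interior to $P_0$, and for small $\delta$ the centroid of these $q_i$ would be interior to $Q$. By Definition \ref{Def}, these $v_i$ span a flat of dimension at least $d-\alpha$, which gives (b).

\emph{The case $s=0$.} Now the $p_i$ and the $q_i$ are all the vertices of $P$ and $Q$. For $w$ in a fixed neighborhood of $u_i$, we have $h_P(w)-h_Q(w)=\ip w{p_i-q_i}$. Hence $\|p_i-q_i\|\le C\dH(P,Q)\le Ct$ for all $i$.

Choose $w\in\Sp$ and $i$ such that $h_P(w)-h_Q(w)=t$ and $h_P(w)=\ip w{p_i}$. Then $\ip w{p_i-q_i}\ge t$. Moreover $\ip w{v_i}\ge h_{P_0}(w)-o(1)$, so by compactness $w$ is within $o(1)$ of the normal cone of $P_0$ at $v_i$. This pointed cone is generated by the normals of the facets through $v_i$. Therefore one such facet $F_0$, with outer unit normal $u_0$, satisfies $\ip{u_0}{p_i-q_i}\ge ct$.

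Fix a point $y\in F_0$, depending only on $(F_0,i)$, that lies neither in $\conv(v_l:l\ne i)$ nor in any flat of dimension at most $d-2$ spanned by vertices of $P_0$. Some point of $\partial Q$ is within $o(1)$ of $y$. By Carath\'eodory's theorem, it belongs to $\conv(q_l:l\in I)$, where $|I|\le d$ and these $q_l$ lie in one facet $F$ of $Q$. Then $y$ is within $o(1)$ of $\conv(v_l:l\in I)$. As there are finitely many sets $I$, the point $y$ belongs to this convex hull when $\delta$ is small.

By the choice of $y$, we have $i\in I$, and $\conv(v_l:l\in I)$ is a $(d-1)$-simplex with $y$ in its relative interior. This proves (b). It also shows that the simplex lies in $F_0$, so the normal of $F$ is $u=u_0+o(1)$. Finally,
\[
h_P(u)-h_Q(u)\ge\ip u{p_i-q_i}\ge ct-o(1)t,
\]
which gives (a).
\end{proof}

The next lemma replaces all the deficient polytopes with a bounded number of test sets. This is why Theorem \ref{Thm:Upper} has no logarithmic factor.

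\begin{lemma}\label{Lem:Test}
Let $\delta$ be small enough, $P\in\cU(\delta)$ and $\varepsilon\in(0,1]$. There is a family $\mathcal A(P,\varepsilon)$ of at most $p2^p$ convex subsets of $P$ with the following properties. Each has volume at least $c\varepsilon^\alpha$ and contains a ball of radius $c\varepsilon$. Every $Q\in\cU(\delta)$ that is $t$-deficient for $P$, for some $t\ge\varepsilon$, is disjoint from one of them.
\end{lemma}

\begin{proof}
Let $j=d-\alpha$, and let $2c_0$ be the smallest $j$-volume of a nondegenerate $j$-simplex spanned by vertices of $P_0$. Let $\theta\in(0,1/2]$ be a small constant. The family consists of the sets
\[
A(x,Y)=(1-\theta-\theta\varepsilon)x+\theta\,\conv(Y)+\theta\varepsilon P\subseteq P,
\]
where $x$ is a vertex of $P$ and $Y$ is a set of $j+1$ vertices of $P$ with $\Vol_j(\conv(Y))\ge c_0$. The polytope $P$ contains a ball of fixed radius $r$. So $A(x,Y)$ contains the Minkowski sum of $\theta\,\conv(Y)$ and a ball of radius $\theta\varepsilon r$, and its volume is at least $\theta^jc_0\kappa_\alpha(\theta\varepsilon r)^\alpha$.

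Given $Q$, take $F,u,I$ from Lemma \ref{Lem:Facet} and set $D(y)=h_P(u)-\ip uy$. Then $D\ge0$ on $P$, $D\ge ct$ on $Q$, and $D\le t$ on $F$. Let $x$ be a vertex of $P$ with $D(x)=0$. If $j=0$, take $Y=\{x\}$.

If $j\ge1$, choose for each $i\in I$ a point $z_i\in P$ within $Lt$ of $q_i$ and within $2\delta$ of it, for instance the nearest one. Then $D(z_i)\le(L+1)t$. The function $D_i(y)=h_P(u_i)-\ip{u_i}y$ is also nonnegative on $P$, and $D_i(z_i)\le C\delta$. Write $z_i$ as a convex combination of vertices of $P$. By Markov's inequality, one of them, say $y_i$, satisfies both
\[
D(y_i)\le3(L+1)t\qquad\text{and}\qquad D_i(y_i)\le3C\delta.
\]
By \eqref{Exposed}, $y_i=v_i+o(1)$. So $Y=\{y_i:i\in I\}$ is admissible for small $\delta$.

In both cases, $D\le3\theta(L+1)t+\theta\varepsilon\,\diam(P)$ on $A(x,Y)$. Since $\varepsilon\le t$, this is less than $ct$ for small $\theta$. Then $A(x,Y)$ misses $Q$.
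\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
We first show that for every $P_0\in\cP_p$ there are $\delta_0,c,C>0$ such that
\begin{equation}\label{Tail}
\PP_P[R_n(P)>\varepsilon]\le C\exp(-cn\varepsilon^\alpha)\qquad\text{for all }P\in\cU(\delta_0),\ \varepsilon\in(0,1],\ n\ge d+1.
\end{equation}
Choose $\omega\in(0,1]$ and $\delta_1>0$ such that $\omega\le w_K\le1/\omega$ on $\Sp$ whenever $K$ is convex and $\dH(K,P_0)\le\delta_1$. Let $L=\omega^{-2}$, let $\delta\le\delta_1$ be as in Lemma \ref{Lem:Test}, and set $\delta_0=\delta/(L+1)$.

Consider the event that $\dH(\hat K_n,P)\le\delta_0$ and that every set in $\mathcal A(P,\omega\varepsilon)$ contains a sample point. The first condition holds as soon as the sample meets $x+c(P-x)$ for each vertex $x$ of $P$, with $c$ small. So the event fails with probability at most $pe^{-cn}+p2^pe^{-cn\varepsilon^\alpha}$.

On this event, suppose that a candidate $Q$ satisfies $E(P,Q)>\varepsilon$ and $E(Q,P)\le E(P,Q)$. Let $t=\max_{\Sp}(h_P-h_Q)$. Then
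\[
t\ge\omega E(P,Q)\ge\omega\varepsilon\qquad\text{and}\qquad\dH(P,Q)\le E(P,Q)/\omega\le Lt.
\]
Also $t\le\delta_0$, because $Q\supseteq\hat K_n$, and so $Q\in\cU(\delta)$. By Lemma \ref{Lem:Test}, $Q$ misses a sample point, which is a contradiction. This proves \eqref{Tail}.

For (i), decrease $\delta_0$ so that $\cU(\delta_0)\subseteq\cP_p^{(1)}$. The error is then at most $2$, so after enlarging $C$ we may assume that $n\ge d+1$ and $4\le x\le2n^{1/\alpha}$. By \eqref{Oracle}, the event in (i) implies that $R_n(P)>xn^{-1/\alpha}/5$, and \eqref{Tail} applies.

For (ii), note that $R_n(P)$ is unchanged when an invertible affine map is applied to both $P$ and the sample. By John's theorem, it is enough to bound its tail on $\{P\in\cP_p:B_d(0,1)\subseteq P\subseteq B_d(0,d)\}$. This class is compact, so finitely many of the neighborhoods in \eqref{Tail} cover it. By \eqref{Range}, inequality \eqref{Tail} therefore holds on all of $\cP_p$ with $k$ in place of $\alpha$. We conclude as in (i).
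\end{proof}

\section{Rate-optimality}\label{Sec:Lower}

The lower bounds come from the following construction. We turn the set $V$ of Definition \ref{Def} into part of a thin facet, erect a flat pyramid on that facet, and slide the apex along one edge.

\begin{theorem}\label{Thm:Pair}
Let $P_0\in\cP_p$, $\alpha=\alpha(P_0,p)$ and $\delta>0$. There are $c,C>0$ such that, for all small enough $\varepsilon>0$, the class $\cU_p(P_0,\delta)$ contains polytopes $Q_\varepsilon\subseteq P_\varepsilon$ with
\[
c\varepsilon\le\dH(P_\varepsilon,Q_\varepsilon)\le C\varepsilon\qquad\text{and}\qquad\Vol(P_\varepsilon\setminus Q_\varepsilon)\le C\varepsilon^\alpha.
\]
\end{theorem}

\begin{proof}
If $s=0$, take $P_\varepsilon=P_0$ and shrink it by the factor $1-\varepsilon$ about an interior point. If $s\ge d$, we may decrease $p$ until $s=d-1$ without changing $\alpha$. So let $1\le s\le d-1$.

\emph{A thin facet.} Let $V$ attain the minimum in Definition \ref{Def}, and let $j=\dim\aff(V)=d-\alpha\le d-2$. Let $F_0\supseteq V$ be a facet, with outer unit normal $u$, and let $z$ be a vertex of $F_0$ outside $\aff(V)$. Let $W$ be the set of the remaining $p-d-1$ vertices of $P_0$. Translate $V$ and $z$ by $\sigma u$, where $\sigma=\delta/2$, and keep their names. They now lie in a hyperplane $H$, and $W$ lies below $H$ at distance at least $\sigma$.

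Choose a $(d-2)$-flat $G\subseteq H$ that contains $V$ but not $z$. Let $e_1,\dots,e_{\alpha-2}$ be a basis of the directions of $G$ orthogonal to $\aff(V)$. List the points of $V$ as $t_0,\dots,t_{d-2}$, with $s-1$ repetitions, in such a way that $t_0,\dots,t_j$ are affinely independent. Define
\[
T_\varepsilon=\conv\big(t_0,\dots,t_j,\ t_{j+1}+\varepsilon e_1,\dots,t_{d-2}+\varepsilon e_{\alpha-2}\big),\qquad F_\varepsilon=\conv(T_\varepsilon\cup\{z\}).
\]
These are nondegenerate simplices in $G$ and $H$ respectively. Moreover, $F_\varepsilon$ is the image of $F_1$ under the affine map of $H$ that fixes $\aff(V\cup\{z\})$ pointwise and multiplies each $e_i$ by $\varepsilon$. Hence
\begin{equation}\label{Area}
\Vol_{d-1}(F_\varepsilon)=\varepsilon^{\alpha-2}\,\Vol_{d-1}(F_1),
\end{equation}
and the barycentric coordinates relative to $F_\varepsilon$ are $(C/\varepsilon)$-Lipschitz on $H$. The coordinate $\zeta$ attached to $z$ does not depend on $\varepsilon$, since it vanishes on $G$ and equals $1$ at $z$.

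\emph{The two polytopes.} Let $y$ be the centroid of $T_\varepsilon$, and let $\tau>0$ be a small constant. Set
\[
b=(1-\varepsilon)y+\varepsilon z,\qquad a=b+\tau\varepsilon u,\qquad a'=(1-\varepsilon)a+\varepsilon z,
\]
\[
P_\varepsilon=\conv(W\cup F_\varepsilon\cup\{a\}),\qquad Q_\varepsilon=\conv(W\cup F_\varepsilon\cup\{a'\}).
\]
Both have at most $(p-d-1)+d+1=p$ vertices, and both are within $\sigma+C\varepsilon\le\delta$ of $P_0$. Clearly $Q_\varepsilon\subseteq P_\varepsilon$ and $\dH(P_\varepsilon,Q_\varepsilon)\le\|a-a'\|\le C\varepsilon$.

\emph{The volume.} For $w\in W$, the segment $[a,w]$ meets $H$ within distance $C\tau\varepsilon$ of $b$. The barycentric coordinates of $b$ are $(1-\varepsilon)/(d-1)$ at each vertex of $T_\varepsilon$, and $\varepsilon$ at $z$. Moving from $b$ to the crossing point changes the former by at most $C\tau$ and the latter by at most $C\tau\varepsilon$. So for small $\tau$, independent of $\varepsilon\le1/2$, all the crossing points lie in $F_\varepsilon$. This means that $P_\varepsilon\cap H=F_\varepsilon$, and hence
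\[
P_\varepsilon=\conv(W\cup F_\varepsilon)\cup\conv(F_\varepsilon\cup\{a\}).
\]
The polytope $Q_\varepsilon$ contains the first of these two sets, as well as the pyramid $\conv(F_\varepsilon\cup\{a'\})$. The heights of $a$ and $a'$ above $H$ differ by $\tau\varepsilon^2$. By \eqref{Area},
\[
\Vol(P_\varepsilon\setminus Q_\varepsilon)\le\frac{\tau\varepsilon^2}{d}\Vol_{d-1}(F_\varepsilon)\le C\varepsilon^\alpha.
\]

\emph{The distance.} Extend $\zeta$ to $\R^d$ so that it is constant in the direction $u$. Let $\xi$ be the signed height above $H$, and let $\varphi=\xi-\frac23\tau\zeta$. This affine function does not depend on $\varepsilon$. It vanishes on $T_\varepsilon$, it is negative at $z$, and it is at most $-\sigma+C\tau<0$ on $W$ if $\tau$ is small. Finally,
\[
\varphi(a')=\tau\varepsilon\big(1-\varepsilon-\tfrac23(2-\varepsilon)\big)<0\qquad\text{and}\qquad\varphi(a)=\tau\varepsilon/3.
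\]
So $\varphi\le0$ on $Q_\varepsilon$, and $\rho(a,Q_\varepsilon)\ge c\varepsilon$.
\end{proof}

Lemma \ref{Lem:Test} with $L=1$ gives $\Vol(P\triangle Q)\ge c\,\dH(P,Q)^\alpha$ for all $P,Q\in\cP_p$ near $P_0$. Theorem \ref{Thm:Pair} shows that no smaller exponent works. If $s=1$, $d\ge3$ and $\delta$ is small, the vertices of each polytope in the construction stay uniformly separated as $\varepsilon\to0$, because $a$ and $a'$ tend to the centroid of $V$. So the exponent $1$ of \cite[Lemma 3(b)]{Nguyen} cannot be made uniform in both polytopes.

\paragraph{Uniform distributions} Let $Q\subseteq P$, $\beta=\Vol(P\setminus Q)/\Vol(P)$ and $\Delta=\dH(P,Q)$. Under $\PP_P$, the whole sample falls in $Q$ with probability $(1-\beta)^n$, and its conditional law is then $\PP_Q$. By the triangle inequality, every estimator $\tilde K_n$ satisfies
\begin{equation}\label{TwoPoint}
\PP_P\big[\dH(\tilde K_n,P)\ge\Delta/2\big]\ge(1-\beta)^n\,\PP_Q\big[\dH(\tilde K_n,Q)<\Delta/2\big].
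\end{equation}

\begin{theorem}\label{Thm:Minimax}
Let $p\ge d+1$ and $q\ge1$. Then
\[
\inf_{\tilde K_n}\sup_{P\in\cP_p^{(1)}}\E_P\big[\dH(\tilde K_n,P)^q\big]\asymp n^{-q/\min(p-d,\,d)}.
\]
Moreover, for every $P_0\in\cP_p$ in the interior of $B_d(0,1)$ and every fixed, small enough $\delta>0$,
\[
\inf_{\tilde K_n}\sup_{P\in\cU_p(P_0,\delta)}\E_P\big[\dH(\tilde K_n,P)^q\big]\asymp n^{-q/\alpha(P_0,p)}.
\]
The infima are over all estimators, and $\tilde P_n$ attains all these rates.
\end{theorem}

\begin{proof}
The upper bounds follow by integrating the inequalities of Theorem \ref{Thm:Upper}. By \eqref{TwoPoint}, the larger of the risks at $P$ and $Q$ is at least $\frac12(1-\beta)^n(\Delta/2)^q$. For the pair of Theorem \ref{Thm:Pair} with $\varepsilon=n^{-1/\alpha}$, we have $\beta\le C/n$ and $\Delta\ge cn^{-1/\alpha}$. This gives the local lower bound. The global one follows by taking $P_0$ to be a simplex.
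\end{proof}

The global rate is also the minimax rate on the class $\cP(p,\nu,\varepsilon_0)$ of \cite[Section 5]{Brunel}, provided that $\nu$ and $\varepsilon_0$ are small enough. Indeed, up to scaling, this class is contained in $\cP_p^{(1)}$ and contains a neighborhood of a simplex in $\cP_p$. Hence, for $p<2d$, the rate of \cite[Corollary 2]{Brunel} can be improved by a power of $n$.

\paragraph{Densities with polynomial decay} The same arguments apply to densities that may vanish at the boundary, which are considered in \cite{Brunel} for smooth supports.

\begin{corollary}
Let $\gamma\ge0$ and $0<c_1\le1/(2\kappa_d)$. Suppose that the sample has an unknown density $f$ that vanishes outside $P$ and satisfies $f(x)\ge c_1\rho(x,\partial P)^\gamma$ on $P$. Then the local statement of Theorem \ref{Thm:Minimax}, with the supremum taken over such pairs $(P,f)$, holds with the rate $n^{-q/(\alpha(P_0,p)+\gamma)}$.
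\end{corollary}

\begin{proof}
Shrink a set of $\mathcal A(P,\varepsilon)$ by one half about the center of its ball of radius $c\varepsilon$. The result is at distance at least $c\varepsilon/2$ from $\partial P$, so its mass is at least $c\varepsilon^{\alpha+\gamma}$. In the same way, the sets $x+c(P-x)$ have mass bounded below. The proof of Theorem \ref{Thm:Upper}(i) now applies with $\alpha+\gamma$ in place of $\alpha$.

For the lower bound, give $Q_\varepsilon$ the uniform density. Give $P_\varepsilon$ the density that equals $c_1\rho(x,\partial P_\varepsilon)^\gamma$ on $P_\varepsilon\setminus Q_\varepsilon$ and is constant on $Q_\varepsilon$. On $P_\varepsilon\setminus Q_\varepsilon$ we have $\rho(x,\partial P_\varepsilon)\le\dH(P_\varepsilon,Q_\varepsilon)$, so this set has mass $\beta\le C\varepsilon^{\alpha+\gamma}$. Both densities are admissible once $\beta\le1/2$, and \eqref{TwoPoint} holds with this $\beta$. Take $\varepsilon=n^{-1/(\alpha+\gamma)}$.
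\end{proof}

\section{A sharp volume inequality for polytopes with few vertices}\label{Sec:Ineq}

The compactness arguments above give no control on the dimension. We now prove a version of the global comparison whose constants are absolute. For $k=d$, inequality \eqref{Sharp} below is the usual homothety bound, which holds for every convex body. To lower the exponent, we replace the homothety with a piecewise linear bijection that contracts at most $k$ directions at each point.

\begin{theorem}\label{Thm:Ineq}
Let $1\le k\le d$, $Q\in\cP_{d+k}$, $x\in\R^d$ and $\eta\in(0,1)$. Assume that some affine function $\ell$ satisfies $\ell(x)=0$ and $\eta\le\ell\le1$ on $Q$. Let $Q_x=\conv(Q\cup\{x\})$. Then
\begin{equation}\label{Sharp}
\Vol(Q_x\setminus Q)\ge\eta^k\,\Vol(Q_x),
\end{equation}
and equality can occur for all $d$, $k$ and $\eta$. Moreover, every convex body $K$ containing $x$ satisfies
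\begin{equation}\label{Sym}
\Vol(K\triangle Q)\ge e^{-1}\eta^k\,\Vol(Q).
\end{equation}
\end{theorem}

\begin{proof}
Take $x=0$, so that $\ell$ is linear. Equality in \eqref{Sharp} holds for an iterated pyramid over a truncated simplex, the latter being the example used in \cite{Nguyen}. Namely, for a basis $b_1,\dots,b_d$ and $\ell(b_i)=1$, let
\begin{equation}\label{Example}
Q=\conv(\eta b_1,\dots,\eta b_k,b_1,\dots,b_d),\qquad Q_x=\conv(0,b_1,\dots,b_d).
\end{equation}
The closure of $Q_x\setminus Q$ is the simplex $\conv(0,\eta b_1,\dots,\eta b_k,b_{k+1},\dots,b_d)$, whose volume is $\eta^k\Vol(Q_x)$.

\emph{Two systems of coordinates.} Now let $Q$ be arbitrary, with vertices $a_1,\dots,a_N$, where $N\le d+k$. By continuity of the volumes, we may assume that no $d+1$ of the points $0,a_1,\dots,a_N$ lie in a hyperplane. Each facet of $Q$ is then a simplex whose hyperplane misses $0$. Call the facet \emph{near} if this hyperplane separates $0$ from $Q$, and \emph{far} otherwise.

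Define $A:\R^N\to\R^d$ by $A\lambda=\sum_i\lambda_ia_i$, and let $\Gamma=A(\R_+^N)\setminus\{0\}$. Write $|\lambda|=\sum_i\lambda_i$ for $\lambda\in\R_+^N$. The ray through $y\in\Gamma$ meets $Q$ in a segment. Its far endpoint is the only point of the ray on a far facet, and its near endpoint is the only one on a near facet. Each boundary point of $Q$ is a convex combination of the vertices in a unique way. Hence there are unique vectors $\lambda(y),\mu(y)\in\R_+^N$, supported on the vertices of a far facet and of a near facet respectively, such that
\[
A\lambda(y)=A\mu(y)=y.
\]
The two endpoints are $y/|\lambda(y)|$ and $y/|\mu(y)|$. Apart from the origin,
\begin{equation}\label{Levels}
Q_x=\{|\lambda|\le1\},\qquad Q=\{|\lambda|\le1\le|\mu|\},\qquad Q_x\setminus Q=\{|\mu|<1\}.
\end{equation}

\emph{Proof of \eqref{Sharp}.} Let $\nu=\min(\lambda,\mu)$, coordinatewise. For $t>0$ and $y\in\Gamma$, set
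\[
\Phi_t(y)=A\big(\nu+t(\lambda-\nu)\big)=A\big(\nu+t(\mu-\nu)\big).
\]
The two vectors in parentheses are nonnegative and have the same supports as $\lambda$ and $\mu$. By uniqueness, they are $\lambda(\Phi_t(y))$ and $\mu(\Phi_t(y))$. Their minimum is again $\nu$, and their difference is $t(\lambda-\mu)$. It follows that $\Phi_t$ is a bijection of $\Gamma$, with inverse $\Phi_{1/t}$.

Partition $\Gamma$ into cells according to the supports of $\lambda$ and $\mu$ and the signs of the coordinates of $\lambda-\mu$. There are finitely many cells. Each is convex and is mapped onto itself by $\Phi_t$, and on each the maps $\lambda$ and $\mu$ are linear. On a cell with nonempty interior,
\[
\Phi_t=\mathrm{Id}-(1-t)\Pi,\qquad\Pi=A\circ\pi\circ(\lambda-\mu),
\]
where $\pi$ is the projection onto the coordinates for which $\lambda_i>\mu_i$. The linear map $\lambda-\mu$ takes its values in $\ker A$, which has dimension $N-d\le k$. So $\Pi$ has rank at most $k$. We also have $\Pi\Phi_t=t\Pi$, which gives $\Pi^2=\Pi$. Therefore $\det\Phi_\eta=\eta^{\operatorname{rank}\Pi}\ge\eta^k$. Summing over the cells, $\Vol(\Phi_\eta(B))\ge\eta^k\Vol(B)$ for all Borel sets $B\subseteq\Gamma$.

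By the assumption on $\ell$,
\[
\eta|\mu-\nu|\le\ell\big(A(\mu-\nu)\big)=\ell\big(A(\lambda-\nu)\big)\le|\lambda-\nu|.
\]
Hence $|\mu(\Phi_\eta(y))|=|\nu|+\eta|\mu-\nu|\le|\lambda(y)|$. Thus $\Phi_\eta$ maps $\{|\lambda|<1\}$ into $\{|\mu|<1\}$, and \eqref{Sharp} follows from \eqref{Levels}.

\emph{Proof of \eqref{Sym}.} Let $\beta=\Vol(Q_x\setminus Q)/\Vol(Q_x)\ge\eta^k$. For $0<t<1$, \eqref{Levels} gives $Q\cap tQ=\{|\lambda|\le t,\ |\mu|\ge1\}$, so
\[
\Vol(Q\cap tQ)=(t^d-\beta)\Vol(Q_x)+\Vol\{t<|\lambda|\le|\mu|<1\}.
\]
The last term is at most $(1-t^d)\Vol(Q_x\cap\{t|\mu|<|\lambda|\})$. As $t\uparrow1$, the cones $\{t|\mu|<|\lambda|\}$ decrease to $\{|\mu|=|\lambda|\}\subseteq\partial\Gamma$, so this term is $o(1-t)$. Hence $\psi(t)=\Vol(Q\cap tQ)^{1/d}$ has left derivative $\psi(1)/(1-\beta)$ at $1$.

The set $\{(y,t):t>0,\ y\in Q\cap tQ\}$ is convex. By the Brunn--Minkowski inequality, $\psi$ is concave where it is positive, so $\psi(t)\le\psi(1)\big(1-\frac{1-t}{1-\beta}\big)_+$. For $t=d/(d+1)$, this reads
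\[
\frac{\Vol(Q\cap tQ)}{\Vol(tQ)}\le\Big(1-\frac{\beta}{d(1-\beta)}\Big)_+^d\le e^{-\beta/(1-\beta)}\le1-\beta.
\]
Thus $\Vol(tQ\setminus Q)\ge\beta t^d\Vol(Q)\ge e^{-1}\eta^k\Vol(Q)$. Finally, $tK\subseteq K$ because $0\in K$. So $tQ\setminus Q\subseteq(K\setminus Q)\cup t(Q\setminus K)$, and the volume of this union is at most $\Vol(K\triangle Q)$.
\end{proof}

\section{Polytopes in high dimension}\label{Sec:High}

Let $N(d,k,\varepsilon)$ be the smallest $n$ for which some estimator $\tilde K_n$ satisfies
\[
\PP_P\big[\dH(\tilde K_n,P)\le\varepsilon\,\diam(P)\big]\ge3/4\qquad\text{for all }P\in\cP_{d+k}.
\]

\begin{theorem}\label{Thm:High}
There is an absolute constant $C$ such that, for all $d\ge2$, $1\le k\le d$ and $\varepsilon\in(0,1/2)$,
\[
\frac23\Big(\frac1{2\varepsilon}\Big)^k\le N(d,k,\varepsilon)\le Ck\,d^3\ln(2d)\,\ln(1/\varepsilon)\,\Big(1+\frac1\varepsilon\Big)^k.
\]
In particular, for fixed $\varepsilon\in(0,1/2)$ and $k=k(d)$, the number $N(d,k,\varepsilon)$ is bounded by a polynomial in $d$ if and only if $k=O(\ln d)$.
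\end{theorem}

\begin{proof}
For the lower bound, let $\eta\in(2\varepsilon,1)$, and take $Q$ and $P=Q_x$ from \eqref{Example}. Choose the $b_i$ with first coordinate $1$, and so close to $(1,0,\dots,0)$ that $\varepsilon\,\diam(P)<\eta/2$. Then $\dH(P,Q)\ge\eta$. For an estimator with the required accuracy, \eqref{TwoPoint} gives
\[
\tfrac14\ge\tfrac34(1-\eta^k)^n\ge\tfrac34(1-n\eta^k).
\]
So $n\ge\frac23\eta^{-k}$, and we let $\eta\downarrow2\varepsilon$.

For the upper bound, we use two known results. The class $\cP_p$ has VC-dimension at most $8d^2p\log_2p$ \cite[Theorem 2]{Kupavskii}. If a semialgebraic family of sets has VC-dimension at most $v$, and if $n\ge Cv\beta^{-1}\ln(2/\beta)$, then with probability at least $3/4$ an i.i.d.\ sample of size $n$ meets every member of mass greater than $\beta$ \cite{BEHW}. We apply them to the sets $P\setminus Q$, $Q\in\cP_{d+k}$, with
\[
\eta=\frac{\varepsilon}{1+\varepsilon}\qquad\text{and}\qquad\beta=\frac{\eta^k}9.
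\]
The required sample size is at most the stated upper bound.

Let $\hat P_n$ be a polytope of minimal volume in $\cP_{d+k}$ that contains the sample, as in \cite{Brunel16}. With probability at least $3/4$, we have $\Vol(P\setminus\hat P_n)\le\beta\Vol(P)$. On this event, $(1-\beta)\Vol(P)\le\Vol(\hat P_n)\le\Vol(P)$, and so
\begin{equation}\label{Small}
\Vol(P\triangle\hat P_n)\le2\beta\Vol(P)<e^{-1}\eta^k\min\big(\Vol(P),\Vol(\hat P_n)\big).
\end{equation}

Let $u\in\Sp$, and suppose that $t=h_{\hat P_n}(u)-h_P(u)>0$. Apply \eqref{Sym} with $Q=P$, $K=\hat P_n$, a point $x\in\hat P_n$ that maximizes $\ip u\cdot$, and $\ell(y)=\ip u{x-y}/(t+w_P(u))$. In view of \eqref{Small}, we get $t/(t+w_P(u))<\eta$. Hence $h_{\hat P_n}-h_P\le\varepsilon w_P$ on $\Sp$.

Suppose instead that $t=h_P(u)-h_{\hat P_n}(u)>0$. Exchanging the two polytopes, and then using the previous bound at $-u$, we get
\[
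t<\eta\big(t+w_{\hat P_n}(u)\big)=\eta\big(h_P(u)+h_{\hat P_n}(-u)\big)\le\eta(1+\varepsilon)w_P(u)=\varepsilon w_P(u).
\]
Thus $|h_{\hat P_n}-h_P|\le\varepsilon w_P\le\varepsilon\,\diam(P)$ on $\Sp$.
\end{proof}

The upper bound controls the error in each direction by the width in that direction, so it holds in every norm at once. By comparison, the convex hull needs $n\ge\frac34\varepsilon^{-d}$ points to reach the same Hausdorff accuracy, even on the class of simplices. Indeed, for the thin simplex $P$ used in the lower bound, it needs a sample point within $\varepsilon\,\diam(P)$ of the origin. This region has mass at most $(\varepsilon\,\diam(P))^d$, and $\diam(P)$ can be taken arbitrarily close to $1$.

\begin{thebibliography}{99}

\bibitem{AGR} J. Anderson, N. Goyal and L. Rademacher. Efficient learning of simplices. In \emph{Conference on Learning Theory}, 1020--1045, 2013.

\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325, 2006.

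\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.

\bibitem{BHB} H. Br\"aker, T. Hsing and N. H. Bingham. On the Hausdorff distance between a convex set and an interior random convex hull. \emph{Adv. Appl. Probab.}, 30:295--316, 1998.

\bibitem{Brunel16} V.-E. Brunel. Adaptive estimation of convex and polytopal density support. \emph{Probab. Theory Related Fields}, 164:1--16, 2016. arXiv:1309.6602.

\bibitem{Brunel} V.-E. Brunel. Uniform behaviors of random polytopes under the Hausdorff metric. arXiv:1503.01504.

\bibitem{DW} L. D\"umbgen and G. Walther. Rates of convergence for random approximations of convex sets. \emph{Adv. Appl. Probab.}, 28:384--393, 1996.

\bibitem{Groemer} H. Groemer. On the symmetric difference metric for convex bodies. \emph{Beitr\"age Algebra Geom.}, 41:107--114, 2000.

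\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

\bibitem{KT} A. P. Korostelev and A. B. Tsybakov. Asymptotic efficiency in estimation of a convex set. \emph{Problems Inform. Transmission}, 30:317--327, 1994.

\bibitem{Kupavskii} A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. \emph{Combinatorica}, 40:869--874, 2020. arXiv:2004.04841.

\bibitem{Nguyen} X. Nguyen. Posterior contraction of the population polytope in finite admixture models. \emph{Bernoulli}, 21:618--646, 2015.

\end{thebibliography}

\end{document}
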